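\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\ol}{\overline}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\en}[1]{\|#1\|_{\mathcal{E}}}
\newcommand{\tc}{t_{\mathrm{cov}}}
\newcommand{\thit}{t_{\mathrm{hit}}}

\begin{document}
\title{Cover Times and Concentration of the Stationary Distribution on Vertex-Transitive Random Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider random directed graphs whose arcs appear independently with prescribed probabilities, and ask how many arcs are needed before every entry of the stationary distribution is close to that of the expected walk. Suppose that the matrix of probabilities is irreducible and vertex-transitive. Let $m$ be the expected number of arcs and $\tc$ the cover time of the symmetrized expected walk. We show that if $\tc=o(m)$, then the largest relative error is $O(\sqrt{\tc/m})$ in probability, however small the spectral gap. Suppose further that the probabilities are at most $1/2$ and that the ends of each possible arc can be exchanged by an automorphism. Then this rate is sharp, and the error tends to zero if and only if $\tc=o(m)$. In that range we also give an entrywise formula for the stationary distribution, in terms of the degrees, with relative error $O(\tc/m)$ in probability. We apply the results to Tourist's Ruin, $G(n,p)$ and random band graphs.
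\end{abstract}

\section{Introduction}

The stationary distribution of a random walk on an undirected graph is proportional to the degrees. On a directed graph it depends on the whole graph, and small local imbalances can accumulate over long distances. It is therefore not clear when a ranking by stationary probabilities reflects the underlying model and when it reflects noise.

Kenter \cite{Kenter} studied this problem for directed graphs with independent arcs. His criterion for concentration involves the second smallest singular value of $\bI-\bP$, where $\bP$ is the transition matrix. To illustrate its role he introduced \emph{Tourist's Ruin}, a ring of dense clusters. All vertices of that model look alike and the degrees are large, yet he observed that concentration can fail. This suggests a question: \emph{when all vertices look alike, which parameter decides whether the stationary distribution concentrates?}

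Precise results are known for rapidly mixing models. Cooper and Frieze \cite{CF} found the asymptotic stationary distribution of the directed $G(n,p)$, which is entrywise close to uniform when $np\gg\log n$; see also \cite{vBK}. The directed configuration model is treated in \cite{CP,CQ}, and complete graphs with random weights in \cite{CHR}. Yang and Ma \cite{YM} give entrywise bounds for a related random chain built from pairwise comparisons on a general graph. Closest in spirit is the work of Sabot \cite{Sabot}, who controls stationary distributions on tori by flows of finite energy, using an exact identity special to Dirichlet weights. We know of no earlier necessary and sufficient condition that covers slowly mixing models with independent arcs.

In this paper we show that, for models with enough symmetry, the deciding parameter is the \emph{cover time}. The stationary distribution concentrates entrywise exactly when the expected number of arcs is much larger than the time the expected walk needs to visit every vertex. Sufficiency needs only vertex-transitivity. Necessity is proved for probabilities at most $1/2$, under a reflection symmetry that holds for all undirected weighted Cayley graphs of abelian groups and all arc-transitive graphs. The link between the two problems is the Gaussian free field, whose maximum was related to the cover time by Ding, Lee and Peres \cite{DLP}.

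Section \ref{pre} fixes notation and Section \ref{main} states the results. We develop perturbation bounds in Section \ref{pert} and concentration inequalities in Section \ref{conc}, and combine them in Section \ref{proofs}. Sections \ref{tourist}--\ref{band} contain examples.

\section{Preliminaries}\label{pre}

The letters $C,c$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Asymptotic statements refer to sequences of models with $n\to\infty$, and $O_\Pb,o_\Pb$ denote orders in probability.

Let $\ol\bA$ be an irreducible matrix indexed by $V=\{1,\dots,n\}$, $n\ge2$, with entries in $[0,1]$ and zero diagonal. We always write $e=(u,v)$ for an ordered pair of distinct vertices, and put $p_e=\ol\bA_{uv}$. The random adjacency matrix $\bA$ has independent Bernoulli entries $A_e$ with means $p_e$, and $\xi_e=A_e-p_e$. Only outcomes of positive probability are considered. The arc set is $E$ and the degree vectors are $d^{in}$ and $d^{out}$.

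An \emph{automorphism} is a permutation of $V$ preserving $\ol\bA$. We assume throughout that $\ol\bA$ is \emph{vertex-transitive}, meaning that the automorphisms act transitively on $V$. All expected in- and out-degrees then have a common value $d$. We put $m=nd$ and $\ol\bP=\ol\bA/d$, so that $\ol\bP$ has uniform stationary distribution. We call $\ol\bA$ \emph{reflective} if, whenever $p_{uv}>0$, some automorphism exchanges $u$ and $v$. A reflective matrix is symmetric. A symmetric translation-invariant matrix on an abelian group is reflective, by the map $x\mapsto u+v-x$.

If $\bA$ is strongly connected, let $\phi$ be the stationary distribution of its simple random walk, and let
\[ \Delta=\max_i|n\phi_i-1|. \]
Otherwise put $\Delta=\infty$. Let $\tc$ and $\thit$ be the expected cover time and the largest expected hitting time of the walk with transition matrix $(\ol\bP+\ol\bP^*)/2$.

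Our proofs use a parameter $\lambda\ge0$, which acts like the teleportation rate of PageRank. For $f\in\mathbb R^V$ put $\nabla_ef=f_v-f_u$ and
\[ \cE(f,h)=\frac12\sum_e\Big(p_e+\frac\lambda n\Big)\nabla_ef\,\nabla_eh,\qquad \en f^2=\cE(f,f). \]
Let $\cH$ be the space of functions with sum zero, with inner product $\cE$. Define $g_i\in\cH$ by $\cE(g_i,f)=f_i$ for all $f\in\cH$. The \emph{effective resistance} is $R_{ij}=\en{g_i-g_j}^2$, and $R=\max R_{ij}$. Thus $|f_i-f_j|\le\sqrt{R_{ij}}\en f$. Since $\sum_ig_i=0$, we also have $\en{g_i}^2\le R$.

The \emph{Gaussian free field} $\eta$ is a standard Gaussian vector in $\cH$. It satisfies $\E(\eta_i-\eta_j)^2=R_{ij}$ and $\E\eta_i^2\le R$. We write
\[ \gamma=\gamma_\lambda=\E\max_i\eta_i. \]
The theorem of Ding, Lee and Peres \cite{DLP}, which holds for all finite connected networks, and the commute time identity \cite{AF} give
\begin{equation}\label{dlp}
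\tc\asymp m\gamma^2\quad\text{and}\quad mR\le2\thit\qquad(\lambda=0).
\end{equation}

Let $r_k=4^{-k}R$. Let $N_k$ be the least size of an \emph{$r_k$-net}, a set of vertices having a member within resistance $r_k$ of each vertex. Fernique's theorem (\cite{Fer}; see \cite[Chapter 6]{vH}) says that Dudley's entropy bound is sharp up to a constant for a Gaussian process whose metric is invariant under a transitive group. Hence
\begin{equation}\label{fer}
\sum_{k\ge0}\sqrt{r_k\log(2N_k)}\le C\gamma.
\end{equation}
In particular $R\le C\gamma^2$. When $\lambda=0$, testing with the indicator of $i$ gives $R_{ij}\ge1/d$ for $i\ne j$, and so
\begin{equation}\label{deg}
d\ge1/R\quad\text{and}\quad\log n\le Cd\gamma^2\qquad(\lambda=0).
\end{equation}
We use the Chernoff bound and the standard Gaussian comparison and concentration inequalities \cite{LT} freely.

\section{Main Results}\label{main}

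\begin{thm}[Concentration]\label{upper}
Let $\ol\bA$ be vertex-transitive. If $C\sqrt{\tc/m}\le\varepsilon\le1$, then
\[ \Pb(\Delta>\varepsilon)\le6\exp\left(-c\,\varepsilon^2m/\thit\right). \]
In particular, if $\tc=o(m)$ then $\Delta=O_\Pb(\sqrt{\tc/m})$.
\end{thm}

\begin{thm}[Expansion]\label{expand}
Let $\ol\bA$ be reflective, with $\tc=o(m)$. Then
\[ n\left\|\phi-\frac{d^{out}+(\bI-\ol\bP)^+(d^{in}-d^{out})}{|E|}\right\|_\infty=O_\Pb\left(\frac{\tc}{m}\right), \]
where $(\cdot)^+$ is the Moore--Penrose pseudoinverse.
\end{thm}

\begin{thm}[Threshold]\label{lower}
Let $\ol\bA$ be reflective, with entries at most $1/2$. If $0<\varepsilon\to0$ and $\Pb(\Delta\le\varepsilon)\to1$, then $\tc/m=O(\varepsilon^2)$. Consequently,
\[ \Delta\to0\text{ in probability}\quad\Longleftrightarrow\quad\tc=o(m). \]
\end{thm}

Let us comment on the hypotheses. Nothing is assumed about a spectral or singular gap, and the conditions concern only the expected matrix. Theorem \ref{upper} allows $\ol\bA$ to be non-symmetric, and strong connectivity is part of its conclusion. It also bounds the chi-squared distance used in \cite{Kenter}, which is at most $\Delta$. Some upper bound on the entries is needed in Theorem \ref{lower}, since a $(0,1)$-matrix $\ol\bA$ leaves no randomness.

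The main use of symmetry is to identify means. Transitivity shows that $\log(\phi_i/\phi_j)$ is centered, and reflections show that the noise creates no mean current along an edge. The cover time appears because the linear term in Theorem \ref{expand} behaves like the free field.

\section{Perturbation Bounds without a Gap}\label{pert}

The goal of this section is to compare the stationary vector of one graph with an average of the stationary vectors of other graphs. Everything here is deterministic.

Fix $\lambda\ge0$ and a noise level $t\in[0,1]$, and give $e$ the weight
\[ W_e=p_e+t\xi_e+\lambda/n\ge0. \]
Call $\psi\ge0$ \emph{balanced} for $\bA$ if $\sum_i\psi_i=n$ and
\begin{equation}\label{bal}
\sum_e\psi_uW_e\nabla_ef=0\quad\text{for all }f.
\end{equation}
This says that $\psi/n$ is stationary for the continuous-time chain with rates $W$, so a balanced vector always exists. When $t=1$, $\lambda=0$ and $\bA$ is strongly connected, $\phi_i$ is proportional to $\psi_id_i^{out}$.

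For $\delta\le1/2$, call $\bA$ \emph{$\delta$-faithful} if $|\sum_e\xi_e(\nabla_ef)^2|\le\delta\en f^2$ for all $f$. For a function $\omega$ on arcs, let $\|\omega\|_\bA^2=\sum_e(A_e+p_e)\omega_e^2$. A $\frac12$-faithful matrix satisfies
\begin{equation}\label{faith}
\frac12\sum_eW_e(\nabla_ef)^2\ge\frac34\en f^2,\qquad\|\nabla f\|_\bA^2\le\frac92\en f^2.
\end{equation}
Let $\cG_t(\delta)$ be the set of $\delta$-faithful matrices that have a balanced vector with $\|\psi-\bone\|_\infty\le\delta$. For such a matrix, the support of $W$ is weakly connected by \eqref{faith}, and it carries the positive circulation $\psi_uW_e$. It is therefore strongly connected, and $\psi$ is unique.

We use a weighted form of Talagrand's convex distance. For a nonempty set $S$ of outcomes, let
\[ D=D(\bA,S)=\min_\nu\sum_e\frac{\alpha_e^2}{\alpha_e+A_e+p_e},\qquad\alpha_e=\nu\{\bA':A'_e\ne A_e\}, \]
where $\nu$ ranges over probability measures on $S$ and $0/0=0$. From now on $\nu$ denotes a minimizer, and primes mark objects belonging to $\bA'\in S$. Since $\alpha_e\le A_e+\E_\nu A'_e$, the Cauchy--Schwarz inequality gives
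\begin{equation}\label{cs}
\sum_e\alpha_e|\omega_e|\le2\sqrt D\max_{\bA'\in S\cup\{\bA\}}\|\omega\|_{\bA'}.
\end{equation}

\begin{lem}\label{stab}
Let $S\subseteq\cG_t(\delta)$ with $\delta\le1/2$, and let $\psi$ be any balanced vector for $\bA$. Put $\tilde\psi=\E_\nu\psi'$ and $y=\psi/\tilde\psi$.
\begin{enumerate}
\item[(a)] If $\bA$ is $\frac12$-faithful, then $\en y\le24\sqrt D\,\|y\|_\infty$.
\item[(b)] If $\delta\le1/4$ and $\sqrt{DR}\le1/200$, then $\bA\in\cG_t(\delta+35\sqrt{DR})$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The weights $Q_e=\E_\nu[\psi'_uW'_e]$ form a circulation, so $\sum_eQ_e\nabla_e(y^2)=0$. We expand $\nabla_e(y^2)=2y_u\nabla_ey+(\nabla_ey)^2$, as in the usual energy identity for directed Laplacians \cite{Chung}, and add \eqref{bal} with $f=y$. This gives
\[ \frac12\sum_eQ_e(\nabla_ey)^2=\sum_ey_u(\tilde\psi_uW_e-Q_e)\nabla_ey. \]
The left side is at least $\frac38\en y^2$ by \eqref{faith}. Also
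\[ |\tilde\psi_uW_e-Q_e|=|\E_\nu[\psi'_u(W_e-W'_e)]|\le\tfrac32\alpha_e. \]
By \eqref{faith} and \eqref{cs}, the right side is at most $9\sqrt D\|y\|_\infty\en y$.

(b) Let $\en f=1$ and $x=\|\nabla f\|_\bA$. Since $|\nabla_ef|\le\sqrt R$, \eqref{cs} gives
\[ \Big|\sum_e(A_e-\E_\nu A'_e)(\nabla_ef)^2\Big|\le2\sqrt{DR}\max(x,3). \]
Thus $x^2\le\frac92+\frac1{100}\max(x,3)$, which forces $x\le3$. The same display now shows that $\bA$ is $(\delta+6\sqrt{DR})$-faithful, so (a) applies. The $\tilde\psi$-weighted mean of $y$ is $1$, and hence $\|y-\bone\|_\infty\le24\sqrt{DR}\|y\|_\infty$. It follows that $\|y-\bone\|_\infty\le28\sqrt{DR}$ and $\|\psi-\tilde\psi\|_\infty\le35\sqrt{DR}$.
\end{proof}

The expansion requires a similar comparison for currents. Let $t=1$, $\bA\in\cG_1(\delta)$ and $S\subseteq\cG_1(\delta)$. Define
\[ \Xi_\bA(\omega)=\sum_e\psi_u\xi_e\omega_e,\qquad z=\tilde\psi/\psi-\bone. \]
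For a function $f$ on vertices, write $(f\omega)_e=f_u\omega_e$. Substituting $\xi'_e=(A'_e-A_e)+\xi_e$ gives
\begin{equation}\label{comp}
\E_\nu\Xi_{\bA'}(\omega)-\Xi_\bA(\omega)=\sum_e\E_\nu[\psi'_u(A'_e-A_e)]\,\omega_e+\Xi_\bA(z\omega).
\end{equation}

\begin{lem}\label{propag}
In this setting let $\delta\le1/16$. Suppose that $\|\omega\|_{\bA'}\le a$ for all $\bA'\in S\cup\{\bA\}$, and that
\[ |\Xi_{\bA'}(f\omega)|\le b\en f+b'\|f\|_\infty\quad\text{for all $f$ and all }\bA'\in S. \]
Then $|\Xi_\bA(z\omega)|\le C\big((b+\delta a)\sqrt D+\delta b'\big)$.
\end{lem}

\begin{proof}
We have $z=1/y-1$ and $1/3\le y\le3$. By Lemma \ref{stab}(a), there is an absolute constant $C_0$ such that $z$ lies in
\[ T=\{f:\en f\le C_0\sqrt D,\ \|f\|_\infty\le4\delta\}. \]
Since $\en{zf}\le\|z\|_\infty\en f+\|f\|_\infty\en z$, we have $zf\in8\delta T$ for all $f\in T$. Let $Z=\max_{f\in T}|\Xi_\bA(f\omega)|$. Applying \eqref{comp} to $f\omega$ and using \eqref{cs}, we obtain
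\[ Z\le C_0b\sqrt D+4\delta b'+12\delta a\sqrt D+8\delta Z. \]
The last term is at most $Z/2$, and $|\Xi_\bA(z\omega)|\le Z$.
\end{proof}

\section{Concentration Inequalities}\label{conc}

The first lemma is a version of Talagrand's inequality \cite{Tal} suited to small probabilities, and the proof follows his induction. See \cite{Sam} for related refinements.

\begin{lem}\label{tal}
For every nonempty $S$, we have $\E e^{D(\bA,S)/6}\le1/\Pb(S)$.
\end{lem}

\begin{proof}
We induct on the number of arcs with $0<p_e<1$, the case of none being trivial. Fix such an arc. Let the two sections of $S$ determined by $A_e$ have probabilities $s$ and $xs$, where $0\le x\le1$, and put $w=1-x$. Let $q$ be the probability of the value of $A_e$ with the larger section. Then $\Pb(S)=s(x+qw)$.

Given that value of $A_e$, the conditional mean of $e^{D/6}$ is at most $1/s$. Given the other value, we have $A_e+p_e\ge q$. In this case we mix the optimal measures for the smaller and larger sections with weights $1-\alpha$ and $\alpha$. Each term of $D$ is convex in $\alpha_e$, so H\"older's inequality bounds the conditional mean by $M/s$, where
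\[ M=x^{\alpha-1}\exp\frac{\alpha^2}{6(\alpha+q)}. \]
We need $(x+qw)(q+(1-q)M)\le1$, which is equivalent to $M\le(1+qw)/(x+qw)$.

If $w\ge1/4$, take $\alpha=1$. Then $M\le e^{1/6}\le1+w\le(1+qw)/(x+qw)$. If $w<1/4$, take $\alpha=4qw$. Then
\[ \log(xM)\le-4qw^2+\frac{16}6qw^2\le-\frac{qw^2}x\le\log\frac{1+qw}{1+qw/x}, \]
as required.
\end{proof}

Next we record Dudley's chaining bound in the two forms that we need.

\begin{lem}\label{chain}
Suppose that $\E e^{s(X_i-X_j)}\le e^{\sigma^2s^2R_{ij}}$ for all $i,j$ and all real $s$. Then $\E\max_{i,j}|X_i-X_j|\le C\sigma\gamma$. If the hypothesis holds only for $|s|\le1/R_{ij}$, the bound is $C(\sigma\gamma+\gamma^2)$.
\end{lem}

\begin{proof}
Link each point of a smallest $r_{k+1}$-net to a point of a smallest $r_k$-net within resistance $r_k$. The largest absolute increment over these links has mean at most $s^{-1}\log(2N_{k+1})+\sigma^2sr_k$. This holds for all $s>0$ in the first case, and for $0<s\le1/r_k$ in the second. Optimize over $s$ and sum over $k$ using \eqref{fer}.
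\end{proof}

A centered variable $X$ with $\Pb(|X|>x)\le Ce^{-cx^2/\sigma^2}$ for all $x>0$ satisfies $\E e^{sX}\le e^{C\sigma^2s^2}$. We call such a variable \emph{$\sigma$-subgaussian}.

The last lemma shows that $\bA$ is usually faithful. It is a form of sampling by effective resistance \cite{SS} with no factor of $\log n$. We use the matrix Bernstein inequality with intrinsic dimension (\cite{Min}; \cite[Corollary 7.3.2]{Tropp}). It implies the following. Let $Z_e$ be independent centered symmetric matrices with $\|Z_e\|\le b$, and let $\sum\E Z_e^2$ have norm at most $\sigma^2$ and trace at most $N\sigma^2$, where $N\ge1$. Then
\[ \E\Big\|\sum Z_e\Big\|\le C\big(\sigma\sqrt{\log2N}+b\log2N\big). \]

\begin{lem}\label{spec}
Let $X_e$ be independent and centered, with $|X_e|\le1$ and $\E X_e^2\le2p_e$. Then
\[ \E\sup_{\en f\le1}\Big|\sum_eX_e(\nabla_ef)^2\Big|\le C(\gamma+\gamma^2). \]
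\end{lem}

\begin{proof}
Put $a_e=g_v-g_u$. The supremum is the operator norm of $\sum X_e\,a_e\otimes a_e$ on $\cH$, and $\sum p_e\,a_e\otimes a_e\preceq2\bI$. Let $E_k$ be the set of pairs $e$ with $r_{k+1}<\en{a_e}^2\le r_k$.

Let $\Pi$ be the orthogonal projection onto the span of the $g_j$, for $j$ in a smallest $r_{k+3}$-net. For $e\in E_k$ we have $\en{a_e-\Pi a_e}\le2\sqrt{r_{k+3}}\le\frac12\en{a_e}$. Therefore
\[ \sum_{e\in E_k}p_e\en{a_e}^2\le\frac43\sum_ep_e\en{\Pi a_e}^2\le3N_{k+3}. \]
So $\sum_{e\in E_k}X_e\,a_e\otimes a_e$ has terms of norm at most $r_k$, and its variance has norm at most $4r_k$ and trace at most $6r_kN_{k+3}$. Its expected norm is at most
\[ C\sqrt{r_k\log(2N_{k+3})}+Cr_k\log(2N_{k+3}). \]
Now sum over $k$ using \eqref{fer}.
\end{proof}

\section{Proofs of Main Results}\label{proofs}

\subsection{Concentration}

\begin{prop}\label{good}
Let $\lambda\ge0$. If $C\gamma\le\delta\le1/2$, then $\Pb(\cG_1(\delta))\ge1-4e^{-c\delta^2/R}$.
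\end{prop}

\begin{proof}
By taking $C$ large, we may assume that $\gamma$ is below any given absolute constant. Let $J$ be the set of $t\in[0,1]$ with $\Pb(\cG_t(1/2))\ge1/2$. We first prove the bound for $\cG_t(\delta)$ when $t\in J$. Let $\tE$ denote expectation conditional on $\cG_t(1/2)$.

Fix $i,j$ and let $\mu$ be a conditional median of $F=\log(\psi_i/\psi_j)$. Take $S=\cG_t(1/2)\cap\{F\le\mu\}$, so that $\Pb(S)\ge1/4$. Averaging over $S$ gives $\tilde\psi_i\le e^\mu\tilde\psi_j$. For $\bA\in\cG_t(1/2)$ we have $1/3\le y\le3$, and so Lemma \ref{stab}(a) gives
\[ F-\mu\le\log(y_i/y_j)\le C\sqrt{DR_{ij}}. \]
Lemma \ref{tal} gives $\tE e^{D/6}\le8$. The same argument applies to $\mu-F$.

The conditional law is invariant under automorphisms, so $\tE F=0$. Hence $|\mu|\le C\sqrt{R_{ij}}$, and $F$ is conditionally $\sqrt{R_{ij}}$-subgaussian. Since $\psi$ has mean $1$, Lemma \ref{chain} yields $\tE\|\psi-\bone\|_\infty\le C\gamma$. By Lemma \ref{spec} and Markov's inequality, $\Pb(\cG_t(C_1\gamma))\ge1/4$ for some absolute constant $C_1$.

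Now take $S=\cG_t(C_1\gamma)$, and let $2C_1\gamma\le\delta\le1/2$. By Lemma \ref{stab}(b), every $\bA$ with $\sqrt{DR}\le\delta/100$ lies in $\cG_t(\delta)$. Lemma \ref{tal} gives
\begin{equation}\label{boot}
\Pb(\cG_t(\delta))\ge1-4e^{-c\delta^2/R}\qquad(t\in J).
\end{equation}

It remains to show that $1\in J$. At $t=0$ the vector $\bone$ is balanced, so $0\in J$ by Lemma \ref{spec}. For each of the finitely many $\bA$, the set of $t$ with $\bA\in\cG_t(1/2)$ is closed, by compactness. Hence $J$ is closed.

If $t\in J$, then $\Pb(\cG_t(1/4))\ge1/2$ by \eqref{boot}. The stationary vector of an irreducible chain is continuous in its rates, so $\cG_t(1/4)\subseteq\cG_{t'}(1/2)$ for all $t'$ near $t$. Thus $J$ is also open in $[0,1]$, and $J=[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take $\lambda=0$ and $\delta=\varepsilon/8$. By \eqref{dlp}, Proposition \ref{good} applies. By the Chernoff bound and \eqref{deg},
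\[ \Pb\Big(\max_i|d_i^{out}/d-1|>\delta\Big)\le2ne^{-\delta^2d/3}\le2e^{-c\delta^2/R}. \]
On $\cG_1(\delta)$ and outside this event, $\bA$ is strongly connected and each $n\phi_i$ lies between $(\frac{1-\delta}{1+\delta})^2$ and $(\frac{1+\delta}{1-\delta})^2$. Hence $\Delta\le\varepsilon$. Finally, $R\le2\thit/m\le2\tc/m$.
\end{proof}

\subsection{Expansion}

From now on $\ol\bA$ is reflective and $t=1$. As $\ol\bA$ is symmetric, \eqref{bal} reads $\cE(\psi,f)=\Xi_\bA(\nabla f)$. Taking $f=g_i$ gives $\psi_i-1=\Xi_\bA(\nabla g_i)$. We compare this with the linear field
\[ \zeta_i=\sum_e\xi_e\nabla_eg_i. \]

\begin{prop}\label{lin}
Let $\ol\bA$ be reflective, and let $\lambda\ge0$ be allowed to depend on $n$. If $\gamma\to0$, then $\|\psi-\bone-\zeta\|_\infty=O_\Pb(\gamma^2)$.
\end{prop}

\begin{proof}
Let $C\gamma\le\delta\le c$, so that $\sqrt R\le\delta$ and $\cG=\cG_1(\delta)$ has probability at least $1/2$. Let $\tE$ denote expectation conditional on $\cG$. We will show that
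\begin{equation}\label{rem}
\tE\|\psi-\bone-\zeta\|_\infty\le C\delta\gamma.
\end{equation}
The proposition follows on taking $\delta=M\gamma$ for a large constant $M$, since then $\Pb(\cG)\ge1-4e^{-cM^2}$.

Call $\omega$ \emph{antisymmetric} if $\omega_{uv}=-\omega_{vu}$. An automorphism exchanging $u$ and $v$ shows that $\tE[\psi_u\xi_{uv}]=\tE[\psi_v\xi_{vu}]$ and $\tE\xi_{uv}=\tE\xi_{vu}$. So for antisymmetric $\omega$,
\begin{equation}\label{zero}
\tE\,\Xi_\bA(\omega)=0=\tE\sum_e\xi_e\omega_e.
\end{equation}
Let $K$ be the supremum of $\tE|\Xi_\bA(\omega)|$ over antisymmetric $\omega$ with $\sum p_e\omega_e^2\le2$. It is finite.

\emph{Step 1: $K\le C$.} Fix such an $\omega$. For any $f$, let $\ol f$ be its mean and put $\hat f_e=\frac12(f_u+f_v)-\ol f$. Then $f_u=\ol f+\hat f_e-\frac12\nabla_ef$. Let $\Lambda_\bA$ be the norm of the linear functional $f\mapsto\Xi_\bA(\hat f\omega)$ on $\cH$. For all $f$,
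\begin{equation}\label{split}
|\Xi_\bA(f\omega)|\le|\Xi_\bA(\omega)|\,\|f\|_\infty+\Lambda_\bA\en f+\tfrac12|\Xi_\bA(\omega\nabla f)|.
\end{equation}
The last term is at most $3\|\omega\|_\bA\en f$, by Cauchy--Schwarz and \eqref{faith}.

Let $\eta$ be a free field independent of $\bA$. Then $\Lambda_\bA=\sqrt{\pi/2}\,\E_\eta|\Xi_\bA(\hat\eta\omega)|$. The function $\hat\eta\omega$ is again antisymmetric, and $\E\hat\eta_e^2\le R$. Hence
\[ \tE\Lambda_\bA\le2K\sqrt R\le2K\delta. \]
Also $\tE\|\omega\|_\bA^2\le8$. By Markov's inequality, there is a set $S_0\subseteq\cG$ of conditional probability at least $3/4$ on which
\begin{equation}\label{typ}
\|\omega\|_\bA\le C,\qquad|\Xi_\bA(\omega)|\le CK,\qquad\Lambda_\bA\le CK\delta.
\end{equation}

Let $\mu$ be a conditional median of $\Xi_\bA(\omega)$, and take $S=S_0\cap\{\Xi_\bA(\omega)\le\mu\}$. Then $\Pb(S)\ge1/8$, so $\tE e^{D/6}\le16$. For any $\bA\in\cG$, Lemma \ref{propag} applies with
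\[ a=C+\|\omega\|_\bA,\qquad b=C(1+K\delta),\qquad b'=CK. \]
Together with \eqref{cs} and \eqref{comp}, it gives
\[ \Xi_\bA(\omega)-\mu\le C\sqrt D\,(1+\|\omega\|_\bA+K\delta)+CK\delta. \]
The right side has conditional mean at most $C(1+K\delta)$. The same argument applies to $\mu-\Xi_\bA(\omega)$. By \eqref{zero}, $|\mu|$ also is at most $C(1+K\delta)$. Taking the supremum over $\omega$ gives $K\le C(1+K\delta)$. Since $\delta$ is small, $K\le C$.

\emph{Step 2: the remainder.} Let $\omega=\nabla h$ with $\en h=1$, and put
\[ Y_\bA=\sum_e(\psi_u-1)\xi_e\omega_e. \]
On $\cG$ we have $\|\omega\|_\bA\le3$. Faithfulness and polarization give $|\sum\xi_e\nabla_eh\nabla_ef|\le\delta\en f$. Writing $\psi_u=1+(\psi_u-1)$, we obtain the better bound $|\Xi_\bA(\omega\nabla f)|\le10\delta\en f$ for the last term of \eqref{split}.

Define $S_0$ as in \eqref{typ}. For every nonempty $S\subseteq S_0$, Lemma \ref{propag} now applies with $a=3$, $b=C\delta$ and $b'=C$. By \eqref{comp},
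\[ \E_\nu Y_{\bA'}-Y_\bA=\sum_e\E_\nu[(\psi'_u-1)(A'_e-A_e)]\,\omega_e+\Xi_\bA(z\omega), \]
and this is at most $C\delta(1+\sqrt D)$ in absolute value. Take $S$ to be the part of $S_0$ where $Y$ is at most, and then at least, its conditional median. Lemma \ref{tal} and \eqref{zero} show that $Y$ is conditionally $\delta$-subgaussian.

With $h=(g_i-g_j)/\sqrt{R_{ij}}$, this says that the increment of $\psi-\bone-\zeta$ between $i$ and $j$ is conditionally $\delta\sqrt{R_{ij}}$-subgaussian. This vector has sum zero, so Lemma \ref{chain} proves \eqref{rem}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{expand}]
Take $\lambda=0$. Then $\en f^2=d\,f^*(\bI-\ol\bP)f$, so $d\zeta=(\bI-\ol\bP)^+(d^{in}-d^{out})$. By the proof of Theorem \ref{upper}, both $\psi-\bone$ and $d^{out}/d-\bone$ are $O_\Pb(\gamma)$ in the $\infty$-norm. Proposition \ref{lin} gives, uniformly in $i$,
\[ \psi_id_i^{out}=d_i^{out}+d\zeta_i+O_\Pb(d\gamma^2). \]
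The sum over $i$ is $|E|+O_\Pb(m\gamma^2)$, and $|E|=m(1+o_\Pb(1))$. Divide by this sum and use \eqref{dlp}.
\end{proof}

\subsection{Necessity}

Proposition \ref{lin} says nothing when $\gamma_0$ is large. We get around this by adding teleportation, which makes $\gamma$ small and keeps a nearly constant balanced vector nearly constant.

\begin{proof}[Proof of Theorem \ref{lower}]
Assume that $\varepsilon\to0$ and $\Pb(\Delta\le\varepsilon)\to1$. Write $\psi^\lambda$ for the balanced vector with parameter $\lambda$.

\emph{Step 1: cuts are large.} Suppose that $V$ is partitioned into $N\ge2$ classes, and that the expected number of arcs entering each class is $w$. We claim that
\begin{equation}\label{cut}
(\log N)/w=O(\varepsilon^2).
\end{equation}
Let $\theta=\min\{1/2,\sqrt{(\log N)/(2w)}\}$. Choose a class $B$ uniformly at random, and delete each arc entering it independently with probability $\theta$. Call the result $\bA^-$. Its likelihood ratio with respect to $\bA$ is an average of $N$ independent variables. Each has mean $1$ and second moment
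\[ \prod_{e\text{ entering }B}\Big(1+\frac{\theta^2p_e}{1-p_e}\Big)\le e^{2\theta^2w}\le N. \]
So the likelihood ratio has second moment at most $2$. Any property that holds with probability tending to $1$ for $\bA$ therefore does so for $\bA^-$.

First let the classes be single vertices. Put $Z=\sum c_eA_e$, where the sum is over arcs entering $B$ and $c_e=1/d_u^{out}$. If $\Delta\le\varepsilon$, stationarity gives $Z=1+O(\varepsilon)$. Hence the deletion lowers $Z$ by only $O(\varepsilon)$, with probability tending to $1$.

The deletion does not change $c_e$ for surviving arcs. So, given $\bA$ and $B$, the loss has mean $\theta Z$ and variance at most $\theta Z\max c_e$. Moreover, $\max c_e\le C\theta$ with probability at least $1/2-o(1)$. Indeed, if $w<16\log N$, then $\theta>1/6$, while $c_e\le1$ on strongly connected graphs. If $w\ge16\log N$, then with probability at least $1-Ne^{-w/8}\ge1/2$ every class has at least $w/2$ outgoing arcs, and $2/w\le C\theta$. By the Paley--Zygmund inequality, the loss is at least $\theta Z/2$ with probability bounded away from zero. Thus $\theta=O(\varepsilon)$, which is \eqref{cut} in this case.

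We now know that $(\log n)/d=O(\varepsilon^2)$. By the Chernoff bound, with probability tending to $1$ all out-degrees are $d(1+O(\varepsilon))$, and hence
\begin{equation}\label{flat}
\bA\text{ is strongly connected and }\|\psi^0-\bone\|_\infty=O(\varepsilon).
\end{equation}
For a general partition, repeat the argument with $c_e$ equal to the reciprocal of the number of arcs leaving $B$. Here $Z=1+O(\varepsilon)$ follows from \eqref{flat} and \eqref{bal}, with $f$ the indicator of $B$. This proves \eqref{cut}.

\emph{Step 2: teleportation.} Suppose for a contradiction that $\gamma_0/\varepsilon\to\infty$ along a subsequence, to which we restrict. The function $\gamma_\lambda$ is continuous and tends to zero as $\lambda\to\infty$. Choose $\lambda>0$ with $\gamma=\gamma_\lambda=\min(\gamma_0/2,\sqrt\varepsilon)$. Then $\gamma\to0$ and $\varepsilon=o(\gamma)$. All notation now refers to this $\lambda$.

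By \eqref{bal}, $(\psi^\lambda)^*=\bone^*\mathbf K$, where $\mathbf K=\lambda(\lambda\bI+\operatorname{diag}(d^{out})-\bA)^{-1}$. This matrix is nonnegative, and $(\psi^0)^*\mathbf K=(\psi^0)^*$. Therefore
\[ \psi^0/\max\psi^0\le\psi^\lambda\le\psi^0/\min\psi^0. \]
By \eqref{flat} and Proposition \ref{lin},
\begin{equation}\label{small}
\|\zeta\|_\infty=o_\Pb(\gamma).
\end{equation}

\emph{Step 3: the random arcs carry enough energy.} Let $\mathbf L=d\bI-\ol\bA$. For $h=g_i-g_j$ put
\[ R'_{ij}=h^*\mathbf Lh=R_{ij}-\lambda\|h\|_2^2. \]
We claim that, for large $n$, there is a set $B\subseteq V$ with
\begin{equation}\label{block}
R'_{ij}\ge\tfrac3{32}R_{ij}\ \text{ for }i,j\in B,\qquad\E\max_{i\in B}\eta_i\ge\gamma/2.
\end{equation}

Let $G_i$ be the $i$th column of $(\lambda\bI+\mathbf L)^{-1}$, so that $h=G_i-G_j$. Let $\rho$ be the common diagonal entry of this matrix, and put $a_{ij}=G_i(j)/\rho$. Then $a_{ij}=a_{ji}=\E_ie^{-\lambda T_j}$, where $T_j$ is the hitting time of $j$ for the continuous-time chain with rates $\ol\bA$. The strong Markov property gives $a_{ik}\ge a_{ij}a_{jk}$, and so
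\begin{equation}\label{hbd}
-(1-a_{ij})G_j\le h\le(1-a_{ij})G_i.
\end{equation}
Also $R_{ij}=2\rho(1-a_{ij})$. Define $\kappa\in[0,1]$ by $G_i^*\mathbf LG_i=\kappa\rho$, so that $\lambda\|G_i\|_2^2=(1-\kappa)\rho$. Applying \eqref{hbd} to the positive and negative parts of $h$ gives $\lambda\|h\|_2^2\le(1-a_{ij})(1-\kappa)R_{ij}$. With the triangle inequality, this yields
\[ \max(a_{ij},\kappa)R_{ij}\le R'_{ij}\le4\kappa\rho. \]
In particular $\kappa\ge a_{ij}(1-a_{ij})/2$ for all $i,j$. If some $a_{ij}$ lies in $[1/4,1/2]$, then $\kappa\ge3/32$ and we take $B=V$.

Otherwise $a_{ij}>1/2$ is an equivalence relation, and the automorphisms permute its $N$ classes transitively. Let $B$ be a class. The first part of \eqref{block} holds, and so does the second if $N=1$. Suppose that $N\ge2$. For $i\in B$, the function $G_i$ drops by at least $\rho/4$ along every arc leaving $B$. So $w(\rho/4)^2\le\kappa\rho$, with $w$ as in Step 1, and $\rho\le16/w$. Since $\E\eta_i^2\le\rho$, Gaussian concentration and \eqref{cut} give
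\[ \gamma\le\E\max_{i\in B}\eta_i+\sqrt{2\rho\log N}=\E\max_{i\in B}\eta_i+O(\varepsilon). \]
This proves \eqref{block}.

\emph{Step 4: the linear field is not small.} We use a truncation device of Marcus and Pisier \cite{MP}. Let $\bA'$ be an independent copy of $\bA$ and put $U_e=|A_e-A'_e|$, so that $p_e\le\E U_e\le2p_e$. For real numbers $x_e$, define a vector with sum zero by
\[ X(x)_i=\sum_ex_eU_e\nabla_eg_i. \]
If the $x_e$ are independent uniform signs, then $X(x)$ has the law of $\zeta-\zeta'$. By \eqref{small}, its $\infty$-norm is $o_\Pb(\gamma)$.

Now let $\chi_e$ be independent standard Gaussians. Given $U$, the increments of $X(\chi)$ have variances $\sum U_e(\nabla_eh)^2$. By Lemma \ref{spec} and \eqref{block}, with probability tending to $1$ these are at least $2R'_{ij}-o(1)R_{ij}\ge R_{ij}/9$ for all $i,j\in B$. On that event, the Sudakov--Fernique inequality gives $\E_\chi\|X(\chi)\|_\infty\ge\gamma/6$. The mean and median of a Gaussian norm are comparable, so for an absolute constant $c_1>0$,
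\begin{equation}\label{big}
\Pb(\|X(\chi)\|_\infty\ge c_1\gamma)\ge1/2-o(1).
\end{equation}

Fix $M$ and write $\chi=\chi^\le+\chi^>$, according to whether $|\chi_e|\le M$. The contraction principle \cite[Theorem 4.4]{LT} says that multiplying the terms of a vector-valued sum with random signs by numbers in $[-1,1]$ at most doubles the tail probabilities of its norm. Conditioning on $U$ and on the $|\chi_e|$, we get $\|X(\chi^\le)\|_\infty=o_\Pb(\gamma)$.

Let $\tau=\E[\chi_e^2e^{|\chi_e|};|\chi_e|>M]$. For $|s|\le1$ we have $\E\exp(sU_e\chi_e^>)\le\exp(\tau p_es^2)$. Also $|\nabla_eh|\le R_{ij}$ by \eqref{hbd}. So the second part of Lemma \ref{chain} applies with $\sigma^2=2\tau$, and
\[ \E\|X(\chi^>)\|_\infty\le C(\sqrt\tau\,\gamma+\gamma^2). \]
For a large fixed $M$, these two bounds contradict \eqref{big}. Hence $\gamma_0=O(\varepsilon)$, and $\tc/m=O(\varepsilon^2)$ by \eqref{dlp}.

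Finally, if $\Delta\to0$ in probability, then $\Pb(\Delta\le\varepsilon)\to1$ for some $\varepsilon\to0$, and so $\tc=o(m)$. The converse follows from Theorem \ref{upper}.
\end{proof}

\section{Example: Tourist's Ruin}\label{tourist}

Arrange $\ell\ge3$ clusters of size $s\ge2$ in a ring. Each arc inside a cluster has probability $1/2$. Each arc between corresponding vertices of adjacent clusters, in either direction, has probability $q\in(0,1/2]$. The expected matrix is symmetric and translation-invariant on $\mathbb Z_\ell\times\mathbb Z_s$, so it is reflective.

The free field is a sum of two independent parts. The cluster means form the free field of a cycle with conductances $sq$. This is a Gaussian bridge, with expected maximum of order $\sqrt{\ell/(sq)}$. On functions with zero cluster means we have $\en f^2\asymp s\|f\|_2^2$, so the other part has expected maximum of order $\sqrt{\log(\ell s)/s}$. Hence
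\[ \frac\tc m\asymp\frac\ell{sq}+\frac{\log(\ell s)}s. \]
By Theorem \ref{lower}, $\Delta\to0$ in probability if and only if $sq\gg\ell$. That is, the expected number of arcs between adjacent clusters must be much larger than the number of clusters.

With $\ell=s$, as in \cite{Kenter}, concentration therefore fails for every $q\le1/2$, even when the graph is strongly connected with high probability. With $q=1/2$ and $\ell=o(s)$ it holds, although the spectral gap of $\ol\bP$ is only of order $1/(s\ell^2)$.

\section{Example: $G(n,p)$}\label{gnp}

If every arc has probability $p$, then $\tc\asymp n\log n$ and $m\asymp n^2p$. For $np\gg\log n$, Theorem \ref{upper} recovers the asymptotic uniformity proved by Cooper and Frieze \cite{CF}. On vectors with sum zero, $(\bI-\ol\bP)^+$ is multiplication by $1-1/n$. So in the same range Theorem \ref{expand} gives, uniformly in $i$,
\[ \phi_i=\frac{d_i^{in}}{|E|}\left(1+O_\Pb\Big(\frac{\log n}{np}\Big)\right). \]

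\section{Example: Random Band Graphs}\label{band}

On $\mathbb Z_n$, give probability $p\in(0,1/2]$ to each arc whose ends are at distance at most $b$, where $1\le b<n/2$. For $1\le|k|\le n/2$, the $k$th eigenvalue of $d\bI-\ol\bA$ is
\[ 2p\sum_{j=1}^b\Big(1-\cos\frac{2\pi jk}n\Big)\asymp pb\min\{1,(kb/n)^2\}. \]
Its reciprocal is of order $1/(pb)+(n/k)^2/(pb^3)$. The covariance of the free field is thus comparable to that of centered white noise of variance $1/(pb)$ plus the free field of a cycle with conductances $pb^3$. By the Sudakov--Fernique inequality,
\[ \frac\tc m\asymp\frac{\log n}{pb}+\frac n{pb^3}. \]
For fixed $p$, the stationary distribution is therefore entrywise asymptotically uniform if and only if $b\gg n^{1/3}$.

\section{Conclusion}

For reflective models with probabilities at most $1/2$, the ratio $\tc/m$ determines both whether the stationary distribution concentrates and how fast. For other vertex-transitive models we have proved only sufficiency. Without reflections, the expected walk or the noise may carry a mean current, and such a current could smooth out the fluctuations. It would be interesting to find the parameter that replaces the cover time in that case.

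\end{document}
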